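# Inconsistency of universal coarse spaces and residual growth in two-level Schwarz methods for $2m$th-order elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park's universal coarse space, a finite element partition of unity multiplied by polynomials of degree $m-1$, yields two-level Schwarz preconditioners with bounded condition numbers for $2m$th-order problems. We ask whether its coarse problem approximates the differential equation, and prove that for $m\ge2$ it does not, for any nonzero load. On uniform planar grids, the coarse solutions converge weakly to the solution of a stiffer equation, which we identify. For bounded $H/h$, under assumptions that we verify for standard elements, the first conjugate gradient step multiplies the Euclidean residual in a scaled nodal basis by a factor of exact order $h^{-m}$. This explains the residual jumps whose analysis Park left open. On uniform planar grids with an anisotropic discrete limit operator, every nonzero compactly supported load requires order $\log(1/h)$ steps before the residual stays small. For the same loads and Bogner–Fox–Schmit elements on square grids with overlap at most $H/16$, right-preconditioned GMRES stagnates for order $\log(1/h)$ steps.

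## 1. Introduction

Elliptic problems of order $2m$ include plate bending ($m=2$) and phase-field crystal models ($m=3$). Their stiffness matrices have condition numbers of order $h^{-2m}$, so iterative solvers depend on good preconditioners.

Two-level overlapping Schwarz preconditioners are well understood for $m=1$ [19] and for conforming, nonconforming, and interior penalty discretizations with $m=2$ [20, 4, 6]. Park [16], extending a construction in [15], found one coarse space for all these discretizations and all $m$. It is spanned by a finite element partition of unity times polynomials of degree $m-1$. He proved the condition number bound $C(1+(H/\delta)^{2m-1})$, where $H$ is the subdomain size and $\delta$ is the overlap. In his experiments, however, the Euclidean residual of the conjugate gradient (CG) method first jumps upward, and the jump grows under refinement. He left its analysis open [16, Remark 7.1].

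A coarse problem is usually regarded as a cheap discretization of the original equation. For this space, the partition of unity theory [14] gives only an $O(1)$ energy error bound, so it is natural to ask what the coarse problem approximates. Related phenomena are known. On uniform grids, convergence is tied to polynomial reproduction [18]. Aggregation coarse problems for $m=1$ are too stiff [3], and convergent piecewise polynomial coarse problems were advocated in [9].

Less is known about Euclidean residuals. Cai and Zou [7] showed that the standard GMRES theory cannot give mesh-independent Euclidean bounds for additive Schwarz methods. Sarkis and Szyld [17] obtained upper bounds with a mesh-dependent factor. Such a factor permits $O(\log(1/h))$ extra iterations, but these works do not show that the extra iterations occur. Stagnation is compatible with any nonzero spectrum for specially constructed matrices [10]. We know of no earlier proof that it occurs for a uniformly well-conditioned two-level Schwarz method with a fixed load.

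In this paper, we prove the following for $m\ge2$.

- **Inconsistency.** On quasi-uniform meshes in any dimension, the coarse solutions fail to converge to the exact solution for every nonzero load (Theorem 3.2). For the biharmonic problem on square grids with the bicubic partition of unity, their limit solves
$$\tfrac{21}{5}(\partial_1^4+\partial_2^4)u_*+\tfrac{384}{175}\,\partial_1^2\partial_2^2u_*=f. \tag{1.1}$$
- **Residual jumps.** Under the assumptions of Section 2, the CG residual curve is the energy error curve multiplied by $h^{-m}$, up to constants and dips of at most two consecutive steps (Theorem 4.3).
- **Necessity of the logarithm.** On uniform planar grids, anisotropy of the discrete limit operator forces order $\log(1/h)$ CG steps before the residual stays small, for every nonzero compactly supported load. Under a further condition, no Krylov method reaches a small residual sooner (Theorem 5.2). We verify that condition for Bogner–Fox–Schmit (BFS) elements on square grids with $\delta\le H/16$.

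The statements on iterations assume bounded $H/h$, a scaled nodal basis, exact arithmetic, and a zero initial guess. They are compatible with the bound in [16], which controls the energy norm.

Section 2 fixes the setting, and Section 3 studies the coarse problem. Section 4 treats the residual jumps, and Section 5 proves the lower bounds on iteration counts. Section 6 applies the results to specific elements, and Section 7 concludes.

## 2. $2m$th-order elliptic problems

In this section, we recall the setting of [16] and state our assumptions.

We assume throughout that $m\ge2$ and that $H/h$ is bounded. Constants hidden in $\lesssim$ and $\approx$ may depend on this bound, but not on $h$, $H$, or the iteration number. In statements about a fixed load, they may depend on the load, and $h$ is sufficiently small.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|v|_j=\|\nabla^jv\|$. Given $f\in L^2(\Omega)$, let $u\in H_0^m(\Omega)$ solve
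$$a(u,v):=\int_\Omega\nabla^mu:\nabla^mv\,dx=(f,v)\quad\forall v\in H_0^m(\Omega). \tag{2.1}$$

### 2.1. Finite element discretizations

Let $S_h$ be a finite element space on a quasi-uniform mesh $\mathcal T_h$, with an inner product $a_h$ and norm $\|v\|_h=a_h(v,v)^{1/2}$. The discrete solution satisfies $a_h(u_h,v)=(f,v)$ for all $v\in S_h$. We write $\nabla_h^m$ for the elementwise derivative.

**Assumption 2.1.** The discretization has three properties.

(a) $\|\nabla_h^mv\|\lesssim\|v\|_h\lesssim h^{-m}\|v\|$ for $v\in S_h$.

(b) There is $E_h\colon S_h\to H_0^m(\Omega)$ with $\|v-E_hv\|+h^m|E_hv|_m\lesssim h^m\|v\|_h$.

(c) For some fixed $k$, we have $\|\nabla_h^m(u-u_h)\|\lesssim\sum_{j=1}^kh^j|u|_{m+j}$ whenever $u\in C_c^\infty(\Omega)$.

Define $A_h\colon S_h\to S_h$ by $(A_hv,w)=a_h(v,w)$. Parts (a) and (b) imply
$$\|v\|_h\lesssim\|A_hv\|\lesssim h^{-m}\|v\|_h. \tag{2.2}$$
We scale the nodal basis so that the mass matrix has a bounded condition number. The relative Euclidean residual of an approximation $v$ is then equivalent to $\|A_h(u_h-v)\|/\|A_hu_h\|$.

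### 2.2. Two-level Schwarz preconditioners

Let $\mathcal T_h$ refine a quasi-uniform mesh $\mathcal T_H$ with vertices $x^i$, whose elements are affine images of a reference simplex or cube. Let $\phi_i\in W^{m,\infty}(\Omega)$ vanish on the elements not containing $x^i$ and satisfy
$$\sum_i\phi_i=1,\qquad|\phi_i|_{W^{j,\infty}}\lesssim H^{-j},\quad0\le j\le m.$$
We require two further properties, both of which hold for the finite element construction in [16, Section 6].

- The pullbacks of the $\phi_i$ to the reference element lie in a fixed finite-dimensional space of piecewise polynomials.
- The derivatives of $\phi_i$ of order less than $m$ vanish on each facet not containing $x^i$. This is automatic for interior facets.

The universal coarse space is
$$V_0=\Big(\sum_i\phi_i\,\mathbb P_{m-1}\Big)\cap H_0^m(\Omega),$$
and $R_0^T\colon V_0\to S_h$ is a prolongation. The local spaces $V_k\subset S_h$, $k\ge1$, are supported in subdomains $\Omega_k$ of diameter $\approx H$, and each point lies in boundedly many subdomains. Let $P_0$ and $P_k$ be the $a_h$-orthogonal projections onto $R_0^TV_0$ and $V_k$. The preconditioned operator is
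$$P=P_0+P_L,\qquad P_L=\sum_{k\ge1}P_k.$$
For $T\in\mathcal T_H$, we set
$$\operatorname{osc}_T(v)=\min_{G\text{ constant}}\|\nabla_h^mv-G\|_{L^2(T)},\qquad\operatorname{osc}(v)^2=\sum_T\operatorname{osc}_T(v)^2.$$

**Assumption 2.2.** The preconditioner has two properties.

(a) The spectrum of $P$ lies in a fixed compact subset of $(0,\infty)$, and $\|v\|\lesssim H^m\|v\|_h$ for $v\in V_k$, $k\ge1$.

(b) For $v\in V_0$ and $T\in\mathcal T_H$, we have $\|R_0^Tv\|_h\lesssim|v|_m$ and $\operatorname{osc}_T(v)\lesssim\operatorname{osc}_T(R_0^Tv)$.

Part (a) consists of the conclusion of [16, Theorem 5.2] and the local Friedrichs inequality. The last inequality in (b) says that the fine mesh resolves the coarse functions; see Remark 3.3 and Section 6.1.

## 3. Inconsistency of the coarse space

In this section, we study the coarse solution $u_H\in V_0$, defined by $a(u_H,v)=(f,v)$ for all $v\in V_0$.

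### 3.1. General meshes

We first show that no coarse function is a polynomial of degree exactly $m$, even on one element.

**Lemma 3.1.** *Let $v=\sum_i\phi_ip_i$ on $T\in\mathcal T_H$, where $i$ runs over the vertices of $T$ and $p_i\in\mathbb P_{m-1}$. If $v|_T\in\mathbb P_m$, then all the $p_i$ are equal.*

*Proof.* A vertex or edge of $T$ not containing $x^i$ lies in a facet not containing $x^i$, so $\phi_i$ vanishes there to order $m$. In particular, $v-p_j=O(|x-x^j|^m)$. Hence $v-p_j=q(\cdot-x^j)$, where $q$ is the homogeneous part of $v$ of degree $m$. It follows that
$$\sum_i\phi_i(x)\,q(x-x^i)=0\quad\text{on }T. \tag{3.1}$$
It suffices to prove that $q=0$.

Otherwise, there is an edge $[x^0,x^1]$ whose direction $\tau=x^1-x^0$ satisfies $\partial_\tau q\not\equiv0$. Let $k\in\{1,\dots,m\}$ be maximal with $\partial_\tau^kq\not\equiv0$. Choose $y$ such that $x^0+y\in T$ and $\partial_\tau^kq(y)\ne0$. By homogeneity,
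$$q(t\tau+\epsilon y)=\epsilon^{m-k}t^k\,\partial_\tau^kq(y)/k!+O(\epsilon^{m-k+1}).$$
Evaluate (3.1) at $x^0+t\tau+\epsilon y$, where $0<t<1$. The terms with $i\ne0,1$ are $O(\epsilon^m)$. Dividing by $\epsilon^{m-k}$ and letting $\epsilon\downarrow0$, we obtain
$$\psi(t)\big(t^k-(t-1)^k\big)=t^k,\qquad\psi(t)=\phi_1(x^0+t\tau).$$
Near $t=0$, the function $\psi$ is a polynomial divisible by $t^m$. Comparing degrees shows that $k=m$ and that $t^m-(t-1)^m$ is constant. This is false for $m\ge2$. ∎

**Theorem 3.2.** *For all $v\in V_0$ and $T\in\mathcal T_H$,*
$$\|\nabla^mv\|_{L^2(T)}\lesssim\operatorname{osc}_T(v). \tag{3.2}$$
*Consequently, there is $c>0$, independent of $f$, such that*
$$\liminf_{H\to0}|u-u_H|_m\ge c\,|u|_m.$$
*If $f\ne0$, then $u_H$ does not converge to $u$ even weakly in $L^2(\Omega)$.*

*Proof.* Map $T$ to the reference element and subtract a polynomial so that $p_0=0$. The admissible partitions of unity form a compact set, as do the tuples $(p_i)$ of unit norm with $p_0=0$. On the product of these sets, the left-hand side of (3.2) is bounded. The right-hand side is continuous, and it is positive by Lemma 3.1. This proves (3.2).

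Summing over $T$ and using the triangle inequality gives
$$|u|_m\lesssim|u-u_H|_m+\operatorname{osc}(u),$$
and $\operatorname{osc}(u)\to0$ as $H\to0$. The last claim follows from $(f,u-u_H)=|u-u_H|_m^2$. ∎

*Remark 3.3.* Suppose that the $\phi_i$ are polynomials on each coarse element and that $R_0^T$ is a well-defined elementwise nodal interpolation reproducing $\mathbb P_m$. Then
$$\|\nabla_h^m(v-R_0^Tv)\|_{L^2(T)}\le C(h/H)\|\nabla^mv\|_{L^2(T)},$$
with $C$ independent of $H/h$. By (3.2), the last inequality in Assumption 2.2(b) holds once $H/h$ exceeds a fixed threshold.

### 3.2. Uniform grids

Let $d=2$, $\Omega=Y=(0,1)\times(0,\rho)$, $\Lambda=\mathbb Z\times\rho\mathbb Z$, and $1/H\in\mathbb N$. We take coarse cells $H(Y+j)$ and functions $\phi_j(x)=\phi(x/H-j)$, $j\in\Lambda$, for a fixed $\phi$. For a polynomial $p$ and $\xi\in\mathbb R^2$, define
$$\mu[p](y)=\sum_{j\in\Lambda}\phi(y-j)\,p(y-j),\qquad q_\xi(y)=\frac{(\xi\cdot y)^m}{m!},$$
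$$\sigma_\infty(\xi)=|\xi|^{2m}+\min_{p\in\mathbb P_{m-1}}\frac1{|Y|}\int_Y\big|\nabla^m\mu[q_\xi-p]\big|^2dy. \tag{3.3}$$
The function $\mu[p]$ is periodic, and $\sigma_\infty$ is a homogeneous polynomial of degree $2m$. Since $q_\xi-q_\xi(\cdot-j)\in\mathbb P_{m-1}$, the function $q_\xi-\mu[q_\xi-p]$ is a coarse function on the whole plane. Lemma 3.1 therefore gives $\sigma_\infty(\xi)>|\xi|^{2m}$ for $\xi\ne0$.

**Theorem 3.4.** *On these grids, $u_H$ converges weakly in $H_0^m(\Omega)$ to the solution $u_*\in H_0^m(\Omega)$ of $\sigma_\infty(-i\nabla)u_*=f$.*

The proof is given in Appendix A.

*Example 3.5.* Let $m=2$ and $\rho=1$, and let $\phi$ be the BFS basis function for the value at the origin, as in [16, Example 6.2]. Then $\mu[y_1^ay_2^b]=\mu_a(y_1)\mu_b(y_2)$, where the $\mu_a$ are periodic and, on $[0,1]$,
$$\mu_0=1,\qquad\mu_1(t)=t(1-t)(1-2t),\qquad g(t):=\tfrac12\mu_2(t)=2t^2(1-t)^2.$$
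Thus
$$\mu[q_\xi]=\xi_1^2g(y_1)+\xi_2^2g(y_2)+\xi_1\xi_2\,\mu_1(y_1)\mu_1(y_2).$$
The three terms are orthogonal in energy, and $p=0$ is optimal in (3.3) by parity. We have
$$\int_0^1(g'')^2=\tfrac{16}5,\qquad\int_0^1\mu_1^2=\tfrac1{210},\qquad\int_0^1(\mu_1')^2=\tfrac15,\qquad\int_0^1(\mu_1'')^2=12.$$
The energy of $\mu_1(y_1)\mu_1(y_2)$ is therefore $\frac{24}{210}+\frac2{25}=\frac{34}{175}$. Hence
$$\sigma_\infty(\xi)=|\xi|^4+\tfrac{16}5(\xi_1^4+\xi_2^4)+\tfrac{34}{175}\xi_1^2\xi_2^2,$$
which gives (1.1).

## 4. Residual analysis

In this section, we return to general meshes and impose Assumptions 2.1 and 2.2. We begin with a standard type of low-regularity estimate.

**Lemma 4.1.** *There is $\vartheta\in(0,1)$ such that, uniformly in $f\in L^2(\Omega)$,*
$$\operatorname{osc}(u)+\|\nabla_h^m(u-u_h)\|\lesssim|u|_m^{1-\vartheta}\big(h^m\|f\|\big)^\vartheta+h^m\|f\|.$$

*Proof.* For some $s\in(0,1/2)$, the zero extension of $u$ satisfies $\|u\|_{H^{m+s}(\mathbb R^d)}\lesssim\|f\|_{H^{s-m}(\Omega)}$; see [1]. Set $U=h^s\|u\|_{H^{m+s}}$ and $\vartheta=s/m$. Interpolation between $H^{-m}$ and $L^2$ gives $U\lesssim|u|_m^{1-\vartheta}(h^m\|f\|)^\vartheta$. The fractional Poincaré inequality gives $\operatorname{osc}(u)\lesssim U$.

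Localize $u$ by a fixed partition of unity, translate each piece inward by $O(h)$, and mollify at scale $h$. This gives $w\in C_c^\infty(\Omega)$ with $|u-w|_m+h^j|w|_{m+j}\lesssim U$ for each fixed $j\ge1$. Let $w_h$ be the discrete solution for the load $(-\Delta)^mw$. For $v\in S_h$,
$$a_h(u_h-w_h,v)=a(u-w,E_hv)+\big(f-(-\Delta)^mw,\,v-E_hv\big)\lesssim(U+h^m\|f\|)\|v\|_h.$$
Assumption 2.1(c) gives $\|\nabla_h^m(w-w_h)\|\lesssim U$, and the triangle inequality finishes the proof. ∎

For fixed $f\ne0$, Lemma 4.1, (2.2), and $\|A_hu_h\|\le\|f\|$ yield
$$\|u_h\|_h\approx\|A_hu_h\|\approx1. \tag{4.1}$$
Next we show that the inverse inequality in (2.2) is attained, up to a constant, by *every* coarse function.

**Theorem 4.2.** *For $w\in R_0^TV_0$, we have $\|A_hw\|\approx h^{-m}\|w\|_h$. Moreover,*
$$\|A_hv\|+\|A_hPv\|\approx h^{-m}\|v\|_h,\quad v\in S_h. \tag{4.2}$$

*Proof.* The upper bounds follow from (2.2) and Assumption 2.2(a). Given $w\in R_0^TV_0$, let $u$ solve (2.1) with load $A_hw$, so that $u_h=w$. Assumption 2.2(b) and (3.2) give $\|w\|_h\lesssim\operatorname{osc}(w)$. With $G=h^m\|A_hw\|$, Lemma 4.1 then gives
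$$\|w\|_h+|u|_m\lesssim\operatorname{osc}(u)+\|\nabla_h^m(u-w)\|\lesssim|u|_m^{1-\vartheta}G^\vartheta+G.$$
Young's inequality yields $\|w\|_h\lesssim G$.

For $k\ge1$, we have
$$\|P_kv\|_h^2=(A_hv,P_kv)\lesssim H^m\|A_hv\|_{L^2(\Omega_k)}\|P_kv\|_h.$$
Since $0\le P_L\le P$, it follows that
$$\|P_Lv\|_h^2\lesssim\sum_{k\ge1}\|P_kv\|_h^2\lesssim H^{2m}\|A_hv\|^2. \tag{4.3}$$
In particular, $\|A_hP_Lv\|\lesssim\|A_hv\|$. Applying the first assertion to $P_0v=Pv-P_Lv$, we obtain
$$\|v\|_h\lesssim\|P_0v\|_h+\|P_Lv\|_h\lesssim h^m\big(\|A_hPv\|+\|A_hv\|\big).\qquad∎$$

Let $e_n$ be the error and $r_n$ the relative Euclidean residual after $n$ preconditioned CG steps. We set $e_{-1}=e_0=u_h$.

**Theorem 4.3.** *Uniformly in $f$ and $n\ge0$,*
$$\|A_he_n\|\lesssim h^{-m}\|e_n\|_h\lesssim\max_{|k-n|\le1}\|A_he_k\|. \tag{4.4}$$
*For each fixed $f\ne0$, we have $r_1\approx h^{-m}$ and $r_n\lesssim h^{-m}q^n$, where $q<1$ is independent of $h$.*

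*Proof.* We may assume that $e_n\ne0$. The CG recurrences are $d_n=Pe_n+\beta_nd_{n-1}$ and $e_{n+1}=e_n-\alpha_nd_n$. They give
$$Pe_n=\frac1{\alpha_n}(e_n-e_{n+1})+\frac{\beta_n}{\alpha_{n-1}}(e_n-e_{n-1}),$$
where the last term is absent for $n=0$. Both coefficients are nonnegative. Since $a_h(Pe_n,e_k)=0$ for distinct $n,k\ge0$, their sum equals $\|Pe_n\|_h^2/a_h(Pe_n,e_n)\le\lambda_{\max}(P)$. Now (4.4) follows from (4.2) with $v=e_n$.

Taking $n=0$ and using (4.1) gives $h^{-m}\lesssim\max(1,r_1)$. The upper bounds follow from the usual estimate $\|e_n\|_h\le2q^n\|e_0\|_h$. ∎

Theorem 4.3 gives the size and the cause of the jumps reported in [16, Remark 7.1]. Smoothness of the load cannot remove them.

## 5. Lower bounds on iteration counts

The jump costs at most $O(\log(1/h))$ iterations, but superlinear convergence could conceivably reduce this cost. In this section, we show that anisotropy prevents it. We use Bloch waves, as in periodic homogenization [8].

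### 5.1. Setting and main theorem

We use the grids of Section 3.2 and divide each coarse cell into $\ell\times\ell$ equal rectangles, with $\ell$ fixed. Each subdomain is a coarse cell enlarged by a fixed positive number of fine layers, and $R_0^T$ is nodal interpolation.

We work in the variable $y=x/H$. Let $S$ be the complex finite element space on the whole plane, $S_c$ its compactly supported functions, and $I$ the nodal interpolation operator. All forms are extended bilinearly.

**Assumption 5.1.** The operator $I$ is local, commutes with $\Lambda$-translations, and reproduces $\mathbb P_m$. There is a real symmetric form $\langle\cdot,\cdot\rangle$ on $S$, the mean energy of one cell, that depends on finitely many degrees of freedom and has these properties:

(a) If $w$ is supported at least a fixed number of cells from $\partial\Omega$, then $a_h(v,w)=|Y|H^{2-2m}\bar a(v,w)$, where $\bar a(v,w)=\sum_{j\in\Lambda}\langle v(\cdot+j),w(\cdot+j)\rangle$.

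(b) The form vanishes if one argument is in $\mathbb P_{m-1}$, equals $\nabla^mp:\nabla^mq$ for $p,q\in\mathbb P_m$, and is positive definite on real periodic functions modulo constants.

(c) The patch test holds: $\langle q,v\rangle=0$ for $q\in\mathbb P_m$ and periodic $v\in S$.

Let $X_\#$ be the space of periodic functions in $S$ modulo constants. Let $\Pi$ be the orthogonal projection of $X_\#$ onto $I\mu[\mathbb P_{m-1}]$. Let $Q$ be the $\bar a$-projection of $S$ onto the local space of the subdomain around $Y$. For $\xi=(\cos t,\sin t)$, set
$$\chi_t=-(1-\Pi)I\mu[q_\xi],\qquad\sigma(t)=1+\langle\chi_t,\chi_t\rangle,\qquad\sigma_1(t)=\bar a(Q\chi_t,Q\chi_t).$$
These are trigonometric polynomials independent of $H$, and $\sigma$ is the discrete counterpart of (3.3).

The space $\mathcal K_n=\operatorname{span}\{Pu_h,\dots,P^nu_h\}$ contains the $n$th iterates of preconditioned CG and GMRES.

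**Theorem 5.2.** *Let Assumptions 2.1, 2.2, and 5.1 hold, and let $f\in L^2(\Omega)$ be nonzero with compact support in $\Omega$. There are $c,C>0$ such that the following hold for small $h$, $1\le n\le c\log(1/h)$, and all $v\in\mathcal K_n$.*

*(a) If $\sigma$ is not constant, then $\|u_h-v\|_h\ge C^{-n}$.*

*(b) If $\sigma$ has a complex zero at which $\sigma_1\ne0$, and $\sigma_1$ is not a constant multiple of $\sigma-1$, then*
$$\|A_h(u_h-v)\|\le h^{1-m}\quad\Longrightarrow\quad\|v\|_h\le h^{1/2}.$$

Part (b) says that every iterate without a large residual has barely moved from the initial guess.

**Corollary 5.3.** *Fix a sufficiently small tolerance $\varepsilon>0$.*

*In case (a), the least $n$ such that $r_k\le\varepsilon$ for all $k\ge n$ satisfies $n\approx\log(1/h)$.*

*In case (b), the least $n$ for which some element of $\mathcal K_n$ has relative Euclidean residual at most $\varepsilon$ satisfies $n\approx\log(1/h)$. Moreover, the relative energy error of right-preconditioned GMRES is $1+O(h^{1/2})$ for all $n\le c\log(1/h)$.*

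*Proof.* Theorem 4.3 gives the upper bounds. In case (a), take $n=\lfloor c\log(1/h)\rfloor$ with $c$ small. Then (4.4) gives $\max_{|k-n|\le1}r_k\gtrsim h^{-m}C^{-n}\to\infty$.

In case (b), let $n\le c\log(1/h)$ and let $v\in\mathcal K_n$ have relative residual at most one, as every GMRES iterate does. Then $\|v\|_h\le h^{1/2}$. By (2.2) and (4.1), $\|A_h(u_h-v)\|\gtrsim\|u_h-v\|_h\gtrsim1$. ∎

### 5.2. Low-frequency limit

The coarse solve is nonlocal, but it becomes local after composition with a scalar difference operator. This lets us use Bloch waves in a bounded domain.

For $\theta\in\mathbb C^2$, let $S_\theta$ consist of the $v\in S$ with $v(\cdot+j)=e^{\theta\cdot j}v$ for all $j\in\Lambda$. For $w\in S_c$, set $w^\theta=\sum_je^{\theta\cdot j}w(\cdot-j)\in S_\theta$. We extend $P_L$ to $S$ as the sum of the translates of $Q$. Then
$$\bar a(v,w)=\langle v,w^{-\theta}\rangle,\qquad P_Lv=(Qv)^\theta,\qquad v\in S_\theta. \tag{5.1}$$
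Let $g_\alpha=I(\phi\,y^\alpha)$, $|\alpha|<m$, be the coarse generators.

**Lemma 5.4.** *There are a finite linear combination $D$ of $\Lambda$-translations and a local operator $N$ commuting with these translations such that*
$$P^kD^nv=N^kD^{n-k}v,\quad0\le k\le n, \tag{5.2}$$
*whenever $n\ge1$ and $v\in S_h$ is supported at least $Cn$ cells from $\partial\Omega$. On $S_\theta$, the operator $D$ is multiplication by $D(\theta)=\det[\langle g_\alpha^\theta,g_{\alpha'}^{-\theta}\rangle]$.*

*Proof.* Define
$$Gc=\sum_{j,\alpha}c_{j,\alpha}\,g_\alpha(\cdot-j),\qquad(G^*v)_{j,\alpha}=\bar a(v,g_\alpha(\cdot-j)).$$
Then $G^*G$ is a finite matrix whose entries are finite combinations of translations. These entries commute, so we can set
$$D=\det(G^*G),\qquad N_0=G\operatorname{adj}(G^*G)\,G^*,\qquad N=N_0+P_LD.$$
Cramer's rule gives $G^*N_0v=G^*Dv$. If $v$ is supported away from the boundary, then $N_0v\in R_0^TV_0$, and this identity says that $P_0Dv=N_0v$. Hence $PDv=Nv$. Each application of $D$ or $N$ enlarges supports by boundedly many cells, so induction gives (5.2). The formula for $D(\theta)$ follows from (5.1). ∎

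Let $X=\mathbb C\mathsf e\oplus X_\#$, where $\mathsf e$ is a unit vector orthogonal to $X_\#$. We use real orthonormal coordinates on $X$ and write $\mathsf y_\#$ for the $X_\#$-component of $\mathsf y$. Define
$$\mathsf B=0\oplus(\Pi+P_L),\qquad\mathsf w_t=\mathsf e+\chi_t,\qquad\mathsf P_t=\mathsf B+\frac{\mathsf w_t\mathsf w_t^T}{\sigma(t)}.$$
By (5.1), $\langle P_Lv,v'\rangle=\bar a(Qv,Qv')$ for periodic $v,v'$. Thus $\mathsf B$ is symmetric, and
$$\sigma=\mathsf w_t^T\mathsf w_t,\qquad\sigma_1=\mathsf w_t^T\mathsf B\mathsf w_t.$$
It is also positive definite on $X_\#$. Indeed, if $v$ is periodic and $Qv=0$, then $\bar a(v,w)=0$ for all $w\in S_c$. By (5.1), $v$ is constant.

Choose real $w_1,\dots,w_K\in S_c$ whose periodizations $w_k^0$ form an orthonormal basis of $X_\#$. For $\theta=z\xi$, with $\xi=(\cos t,\sin t)$ real and $z\in\mathbb C\setminus\{0\}$, set
$$\psi_0=z^{-m}Ie^{\theta\cdot y},\qquad\psi_k=w_k^\theta.$$
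As $z\to0$, the functions $z^m\psi_0,\psi_1,\dots,\psi_K$ tend to a basis of the periodic functions. They therefore form a basis of $S_\theta$ for small $z$. We identify $S_\theta$ with $X$ by $\psi_0\mapsto\mathsf e$ and $\psi_k\mapsto w_k^0$.

**Lemma 5.5.** *For small $z\ne0$, uniformly in real $t$, we have $|D(\theta)|\approx|z|^{2m}$. The matrix of $N/D(\theta)$ on $S_\theta$ is $\mathsf P_t+O(|z|)$.*

*Proof.* We use two observations. First, if $v\in S_\theta$ equals a periodic function $v_\#$ up to $O(|z|)$ on bounded sets, then its image in $X$ is $v_\#+O(|z|)$. Second, $\psi_0=q_\xi+O(|z|)$ modulo $\mathbb P_{m-1}$. By Assumption 5.1, the pairing of $S_\theta$ with $S_{-\theta}$ is thus the standard bilinear product on $X$, up to $O(|z|)$.

Replace $g_0^\theta$ by $\tilde g=z^{-m}\sum_{|\alpha|<m}\theta^\alpha g_\alpha^\theta/\alpha!$. Expanding the last exponential in
$$e^{\theta\cdot y}=\sum_je^{\theta\cdot j}\phi(y-j)\,e^{\theta\cdot(y-j)}$$
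gives $\tilde g-\psi_0=-I\mu[q_\xi]+O(|z|)$. Up to $O(|z|)$, the modified generators therefore have the images
$$\mathsf e-I\mu[q_\xi],\qquad I\mu[y^\alpha]\quad(0<|\alpha|<m).$$
These vectors are independent. Indeed, if $p\in\mathbb P_{m-1}$ and $I\mu[p]$ is constant, then Assumption 2.2(b) and Lemma 3.1 on an interior cell show that $p$ is $\Lambda$-periodic, hence constant.

The modified Gram determinant thus has modulus $\approx1$. It equals $z^{-m}(-z)^{-m}D(\theta)$, which proves the first claim.

The operator $N_0/D(\theta)$ is the projection onto $\operatorname{span}\{g_\alpha^\theta\}$ with test space $\operatorname{span}\{g_\alpha^{-\theta}\}$. Up to $O(|z|)$, it is therefore the orthogonal projection onto $\mathbb C\mathsf w_t\oplus\operatorname{range}\Pi$.

Finally, $Q$ annihilates $\mathbb P_m$ by the patch test. Hence $P_L\psi_0=O(|z|)$ and $P_L\psi_k=P_Lw_k^0+O(|z|)$ for $k\ge1$. The first observation completes the proof. ∎

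The next lemma transfers information from the actual iteration to $\mathsf P_t$. We write $\|p\|_1$ for the sum of the moduli of the coefficients of a polynomial $p$. The constant $C$ may change from line to line.

**Lemma 5.6.** *For $f$ as in Theorem 5.2, there is a compact interval $\mathcal J$ of positive length with the following property. Let $H$ be small, $1\le n\le\log(1/H)$, $\deg p\le n$, and $e=p(P)u_h$. Then, for $t\in\mathcal J$,*
$$|p(\mathsf P_t)\mathsf e|\le C^n\big(\|e\|_h+H\|p\|_1\big), \tag{5.3}$$
$$|(p(\mathsf P_t)\mathsf e)_\#|\le C^n\big(H^m\|A_he\|+H\|p\|_1\big). \tag{5.4}$$

*Proof.* The entire function $F(\zeta)=\int f(x)e^{\zeta\cdot x}dx$ is nonzero. Choose $\mathcal J$ so that its first nonzero homogeneous Taylor term does not vanish at $\xi=(\cos t,\sin t)$ for $t\in\mathcal J$. By Cauchy's estimate, for each such $t$ there is a complex $z$ with
$$|z|=nH,\qquad|F(z\xi/H)|\gtrsim1.$$
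Put $\theta=z\xi$.

Fix $k_0\ge m$ that bounds the orders of the degrees of freedom. By [11, Theorem 1.4.2], there is a cutoff $\eta$, supported in a fixed compact subset of $\Omega$ and equal to one on a fixed neighborhood of $\operatorname{supp}f$, with
$$|\partial^\alpha\eta|\le(Cn)^{|\alpha|},\quad|\alpha|\le2mn+k_0.$$
Set $\Psi(y)=\eta(Hy)e^{\theta\cdot y}$. Then $\|\partial^\alpha\Psi\|_\infty\le C^n|z|^{|\alpha|}$ in the same range. Since $D(\theta)$ vanishes to order $2m$ at the origin, $D$ annihilates $\mathbb P_{2m-1}$. Applying Taylor's theorem $n$ times gives
$$\|\partial^\alpha D^n\Psi\|_\infty\le C^n|z|^{2mn+|\alpha|},\quad|\alpha|\le k_0. \tag{5.5}$$

For a unit vector $\mathsf y=(\mathsf y_0,\dots,\mathsf y_K)\in X$, define
$$w=\mathsf y_0z^{-m}I\Psi+\sum_{k=1}^K\mathsf y_k\sum_{j\in\Lambda}\Psi(j)\,w_k(\cdot-j).$$
The function $D^nw$ is given by the same formula with $D^n\Psi$ in place of $\Psi$. Apply (5.5) on each of the $O(H^{-2})$ cells, subtracting a Taylor polynomial of degree $m-1$ from the first term. This gives
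$$\|D^nw\|_h\le C^nH^{-m}|z|^{2mn},\qquad\|D^nw\|\le C^n|z|^{2mn}\ \text{ if }\mathsf y_0=0. \tag{5.6}$$

Self-adjointness of $P$ gives $a_h(e,D^nw)=(f,p(P)D^nw)$. Within $Cn$ cells of $\operatorname{supp}f$, we have $w=\sum_k\mathsf y_k\psi_k$. By (5.2) and locality,
$$p(P)D^nw=D(\theta)^n\,p\big(N/D(\theta)\big)\sum_k\mathsf y_k\psi_k\quad\text{on }\operatorname{supp}f.$$
Moreover, $z^m(f,\psi_0)=F(z\xi/H)+O(C^nH)$, and $z^m(f,\psi_k)=O(C^nH)$ for $k\ge1$. Lemma 5.5 now yields
$$F(z\xi/H)\,\mathsf e^Tp(\mathsf P_t)\mathsf y=z^mD(\theta)^{-n}a_h(e,D^nw)+O(C^nH\|p\|_1).$$
Since $\mathsf P_t$ is symmetric and $|z|=nH$, the first bound in (5.6) gives (5.3). The second, together with $a_h(e,D^nw)=(A_he,D^nw)$, gives (5.4). ∎

### 5.3. Proof of Theorem 5.2

Write $e=u_h-v=p(P)u_h$, where $\deg p\le n$ and $p(0)=1$. We use the Bernstein–Walsh inequality: a polynomial of degree $k$ bounded by one on a fixed segment or circular arc is bounded by $C^k$ on any fixed compact subset of $\mathbb C$. The substitution $e^{it}$ gives the same statement for trigonometric polynomials.

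*Part (a).* Taking a Schur complement gives
$$\det\mathsf P_t=\det(\mathsf B|_{X_\#})/\sigma(t).$$
This is not constant on $\mathcal J$, so some ordered eigenvalue of $\mathsf P_t$ is not constant there. Its range contains a compact interval $\mathcal I$ of positive length that avoids the spectrum of $\mathsf B$.

For $\lambda\in\mathcal I$ and a corresponding $t$, the vector $\mathsf y=\lambda(\lambda-\mathsf B)^{-1}\mathsf w_t$ is an eigenvector of $\mathsf P_t$. It is uniformly bounded and satisfies $\mathsf e^T\mathsf y=1$. Hence $p(\lambda)=(p(\mathsf P_t)\mathsf e)^T\mathsf y$, and (5.3) gives
$$1\le\|p\|_1\le C^n\max_{\mathcal I}|p|\le C^n\big(\|e\|_h+H\|p\|_1\big).$$
If $c$ is small, then $C^nH\le1/2$, and (a) follows.

*Part (b).* Let $0=b_0<b_1<\dots<b_J$ be the eigenvalues of $\mathsf B$ for which the spectral component $\mathsf w_{t,j}$ of $\mathsf w_t$ is not identically zero in $t$. Set $c_j(t)=\mathsf w_{t,j}^T\mathsf w_{t,j}\not\equiv0$. Then
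$$c_0=1,\qquad\sigma=\sum_jc_j,\qquad\sigma_1=\sum_jb_jc_j.$$
Since $\sigma_1$ is not a multiple of $\sigma-1$, we have $J\ge2$. Consider the polynomial in $\lambda$
$$\pi(\lambda,t)=\Big(\sigma(t)-\sum_{j=0}^J\frac{c_j(t)}{\lambda-b_j}\Big)\prod_{j=0}^J(\lambda-b_j).$$
Suppose that $t\in\mathbb C$ and that $\sigma(t)$ and all $c_j(t)$ are nonzero. Each root $\lambda$ then differs from every $b_j$. Direct substitution shows that it is an eigenvalue of $\mathsf P_t$ with eigenvector
$$\mathsf y(\lambda,t)=\sum_j\frac{\lambda\,\mathsf w_{t,j}}{\lambda-b_j},\qquad\mathsf e^T\mathsf y(\lambda,t)=1.$$

Let $\sigma(t_*)=0$ and $\sigma_1(t_*)\ne0$. Expansion at $\lambda=\infty$ shows that $\pi(\cdot,t_*)$ has degree $J-1\ge1$, so it has a root $\lambda_*$. Choose a closed disk $\mathcal U$ centered at $t_*$ in which $\sigma$ and the $c_j$ have no zeros other than $t_*$. By Rouché's theorem, we may take it so small that $\pi(\cdot,t)$ has a root within distance one of $\lambda_*$ for every $t\in\mathcal U$.

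As $|\lambda|\to\infty$, the function $\pi(\lambda,\cdot)/\prod_j(\lambda-b_j)$ tends to $\sigma$ uniformly on $\mathcal U$. By Rouché's theorem again, for large $R$, each $\lambda$ with $|\lambda|=R$ is a root of $\pi(\cdot,t)$ for some $t\in\mathcal U$. Fix such an $R\ge2(|\lambda_*|+1)$ exceeding the moduli of all roots of $\pi(\cdot,t_*)$. The compact set
$$Z=\big\{(\lambda,\lambda',t):|\lambda|=R,\ |\lambda'|\le R/2,\ t\in\mathcal U,\ \pi(\lambda,t)=\pi(\lambda',t)=0\big\}$$
projects onto the whole circle $|\lambda|=R$. It contains no point with $t=t_*$. Therefore $1/\sigma(t)$, $\mathsf y(\lambda,t)$, and $\mathsf y(\lambda',t)$ are bounded on $Z$.

Now suppose that $\|A_he\|\le h^{1-m}$. By (5.4), $|(p(\mathsf P_t)\mathsf e)_\#|\le C^nH\|p\|_1$ on $\mathcal J$. The entries of $\sigma(t)^np(\mathsf P_t)$ are trigonometric polynomials of degree at most $2mn$, so the same bound holds on $Z$ with a larger $C$. The two eigenvectors have the same $\mathsf e$-component, and hence
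$$|p(\lambda)-p(\lambda')|=\big|(p(\mathsf P_t)\mathsf e)_\#^T\big(\mathsf y(\lambda,t)-\mathsf y(\lambda',t)\big)\big|\le C^nH\|p\|_1\quad\text{on }Z.$$

Let $M=\max_{|\lambda|=R}|p(\lambda)-1|$. The Schwarz lemma gives $|p(\lambda')-1|\le M/2$, so $M\le2C^nH\|p\|_1$. Since $R\ge2$, Cauchy's estimates give $\|p-1\|_1\le M$. For small $c$, we can absorb the term containing $\|p-1\|_1$ and obtain $\|p-1\|_1\le C^nH$. Finally,
$$\|v\|_h=\|(1-p(P))u_h\|_h\le C^nH\le h^{1/2}.\qquad∎$$

## 6. Applications

In this section, we check the hypotheses on uniform grids. We take $\phi$ to be the tensor product Hermite basis function of degree $2m-1$ for the value at the origin. For $m=2$, this is the choice in the experiments of [16], which use $\ell=16$.

### 6.1. Verification of the assumptions

We consider the following discretizations:

- conforming tensor product Hermite elements of degree $2m-1$, which are the BFS elements for $m=2$;
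- the Adini element [13];
- the $\mathbb Q_2$ $C^0$ interior penalty method with a sufficiently large penalty [5];
- the sixth-order Adini-type element of Jin and Wu [12].

Assumption 2.1(c) is the classical error estimate for each method. The rest of Assumption 2.1, Assumption 2.2(a), and the stability of $R_0^T$ follow from the standard estimates used in [16, Section 7].

The remaining inequality in Assumption 2.2(b) holds whenever $\ell\ge3m-1$. On a coarse cell $T$, a coarse function is a polynomial $w$ of degree at most $3m-2$ in each variable. Let $L(y)$ be the mean of $\nabla^m$ of the local interpolant of $w$ on a fine cell centered at $y$. Taylor expansion gives
$$L=\nabla^mw+\sum_{|\alpha|>m}\gamma_\alpha\,\partial^\alpha w$$
with constant tensors $\gamma_\alpha$. If $\operatorname{osc}_T(Iw)=0$, then $L$ has the same value at $\ell\times\ell$ cell centers, so it is constant. Comparing terms of highest degree gives $w\in\mathbb P_m$. The inequality follows by finite dimensionality and scaling.

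For Assumption 5.1, take the terms of $a_h$ belonging to a half-open cell. Parts (a) and (b) follow from the definitions and the usual coercivity arguments. The patch test follows by integration by parts for the conforming and interior penalty methods.

For the other two elements, $\partial_1^mv$ is linear in $y_2$ on each fine cell. By the trapezoidal rule, its integral is a sum of differences of vertex degrees of freedom. The same holds for $\partial_2^mv$, and each mixed derivative integrates to an alternating sum of vertex degrees of freedom. All these terms cancel over a period.

Thus Theorem 4.3 applies to all four discretizations when $\ell\ge3m-1$.

### 6.2. Fourth-order conforming elements

Let $\delta$ be the width added on each side of a coarse cell.

**Proposition 6.1.** *For BFS elements on square grids with $\ell\ge5$, the condition in Theorem 5.2(a) holds for every overlap. The conditions in Theorem 5.2(b) hold if $\delta\le H/16$.*

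*Proof.* Let $\gamma$ be the piecewise cubic Hermite interpolant of the function $g$ in Example 3.5, and put $\epsilon=\ell^{-4}$. Then $(g-\gamma)(y)=\epsilon g(\ell y)$, and this error is orthogonal in energy to all $C^1$ piecewise cubics. Hence $b:=\int_0^1(\gamma'')^2=\frac{16}5(1-\epsilon)$. Since $\mu_1$ is interpolated exactly,
$$-\chi_t=\chi_++\cos2t\,\chi_-+\tfrac12\sin2t\,\chi_\times,$$
where $\chi_\pm=\frac12(\gamma(y_1)\pm\gamma(y_2))$ and $\chi_\times=\mu_1(y_1)\mu_1(y_2)$.

These three functions belong to different symmetry classes of the square, and $Q$ preserves those classes. With $E_\bullet=\bar a(Q\chi_\bullet,Q\chi_\bullet)$, we obtain
$$\sigma=1+\tfrac b2(1+\cos^22t)+\tfrac{17}{350}\sin^22t,\qquad\sigma_1=E_++E_-\cos^22t+\tfrac14E_\times\sin^22t.$$
In particular, $\sigma$ is not constant.

Now let $\bar\delta=\delta/H\le1/16$, so that $\ell\ge16$. Each $E_\bullet$ is the supremum of $\bar a(\chi_\bullet,v)^2/\bar a(v,v)$ over BFS functions $v\in H_0^2((-\bar\delta,1+\bar\delta)^2)$.

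As a distribution, $g''''=48-48\sum_{k\in\mathbb Z}\delta_k$, where $\delta_k$ is the Dirac mass at $k$. By the orthogonality above,
$$\bar a(\chi_-,v)=-24\sum_{k=0}^1\Big(\int v(k,y_2)\,dy_2-\int v(y_1,k)\,dy_1\Big).$$
Since $v(0,y_2)=-\int_{-\bar\delta}^0y_1\,\partial_1^2v\,dy_1$, we have
$$\Big|\int v(0,y_2)\,dy_2\Big|^2\le\frac{(1+2\bar\delta)\bar\delta^3}{3}\int_{\{y_1<0\}}|\partial_1^2v|^2dy.$$
The other three lines are treated in the same way. Hence
$$E_-\le768(1+2\bar\delta)\bar\delta^3<\tfrac14.$$

For $E_+$, take $v=\gamma(y_1)\gamma(y_2)$ on $(0,1)^2$, extended by zero. With norms in $L^2(0,1)$, and using $\|\gamma'\|^2\le\|\gamma\|\,\|\gamma''\|$, we have
$$\bar a(\chi_+,v)=b\int_0^1\gamma=\frac{b(1-\epsilon)}{15},\qquad\bar a(v,v)=2b\|\gamma\|^2+2\|\gamma'\|^4\le4b\|\gamma\|^2.$$
Since $\|\gamma\|^2\le\frac2{315}(1+\epsilon)^2$, it follows that
$$E_+\ge\frac{14}{25}\,\frac{(1-\epsilon)^3}{(1+\epsilon)^2}>\tfrac12.$$

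Thus $\sigma_1(0)/\sigma_1(\pi/4)<3/2$. The corresponding ratios for $\sigma$ and $\sigma-1$ both exceed $3/2$, so $\sigma_1$ is a multiple of neither. Finally, $\sigma$ is a nonconstant affine function of $\cos^22t$ and therefore has a complex zero. The function $\sigma_1$ is also affine in $\cos^22t$. If it vanished at that zero, it would be a multiple of $\sigma$. ∎

To isolate the role of the coarse space, we keep the same local solvers and use a classical spline coarse space. The proof is a standard duality argument.

**Proposition 6.2.** *For BFS elements on uniform square grids of the unit square, replace $V_0$ by the $C^2$ bicubic splines on $\mathcal T_H$ that lie in $H_0^2(\Omega)$. Then $r_n\lesssim q^n$ for some $q<1$, uniformly in $h$ and $f$.*

*Proof.* The clamped square satisfies $\|u\|_{H^4}\lesssim\|f\|$ [2]. Spline approximation therefore gives $\|(1-P_0)v\|_h\lesssim H^2\|A_hv\|$ for $v\in S_h$. By duality, $\|(1-P_0)v\|\lesssim H^2\|v\|_h$. Distributing the nodal components of $(1-P_0)v$ among the subdomains gives a stable decomposition, so Assumption 2.2(a) holds.

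By (4.3), $\|(1-P)u_h\|_h\lesssim H^2\|A_hu_h\|$. The optimality of CG gives $\|e_n\|_h\le2q^{n-1}\|(1-P)u_h\|_h$ for $n\ge1$. The claim follows from (2.2). ∎

This space has one unknown per interior coarse vertex, whereas the universal space has three.

### 6.3. Other elements and higher orders

**Proposition 6.3.** *For every $m\ge2$, the symbol $\sigma_\infty$ is nonconstant on the unit circle for all but finitely many aspect ratios $\rho$. For $m=2$, the value $\rho=1$ is not exceptional. For every nonexceptional $\rho$, Theorem 5.2(a) applies to each discretization in Section 6.1 once the fixed number $\ell$ is sufficiently large.*

*Proof.* We have $\mu[y_1^ay_2^b]=\rho^b\mu_a(y_1)\mu_b(y_2/\rho)$, where $\mu_a$ is the one-dimensional function $\mu[y^a]$. If $p\in\mathbb P_m$ and $\mu[p]$ is constant in one dimension, then Lemma 3.1 applied to $p-\mu[p]$ shows that $p$ is constant. Hence $\mu_0,\dots,\mu_m$ are independent. By periodicity, so are $\mu_1^{(m)},\dots,\mu_m^{(m)}$.

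For $\xi=(1,1)/\sqrt2$, the coefficient of $\mu_{m-1}(y_1)\mu_1(y_2/\rho)$ in $\mu[q_\xi-p]$ is a fixed nonzero multiple of $\rho$, for every $p\in\mathbb P_{m-1}$. Keeping only $\partial_2^m$ in (3.3) gives $\sigma_\infty(\xi)\ge c_m\rho^{2-2m}$. On the other hand, $\sigma_\infty(1,0)$ is bounded independently of $\rho$. Both values are rational functions of $\rho$, so they agree for only finitely many $\rho$.

Example 3.5 covers $m=2$, $\rho=1$. Finally, the energies of the interpolants converge as $\ell\to\infty$, so $\sigma(t)\to\sigma_\infty(\cos t,\sin t)$. ∎

## 7. Conclusion

For $m\ge2$, the universal coarse space bounds the condition number without approximating the differential equation. Under our assumptions, this inconsistency produces a residual jump of order $h^{-m}$. In the settings of Section 5, it also makes the iteration count for a Euclidean residual tolerance grow like $\log(1/h)$. A CG stopping test based on $a_h(Pe_n,e_n)$, which the algorithm already computes, is unaffected.

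The logarithmic lower bounds are proved only for uniform planar grids and compactly supported loads, so they do not cover the manufactured solutions in [16]. We verified the stronger conditions in Theorem 5.2(b) only for BFS elements with $\delta\le H/16$. For any other given element and overlap, they can be tested with finitely many solves on one cell and one subdomain. It would be interesting to know whether the logarithm is also necessary on unstructured meshes.

## Appendix A. Limit of the coarse problems

*Proof of Theorem 3.4.* We use Tartar's method of oscillating test functions. For $|\alpha|=m$, set
$$\hat q_\alpha=y^\alpha/\alpha!-\mu[y^\alpha/\alpha!-p_\alpha],\qquad G_\alpha=\nabla^m\hat q_\alpha,$$
where $p_\alpha\in\mathbb P_{m-1}$ minimizes $\int_Y|G_\alpha|^2$. The field $G_\alpha$ is bounded and periodic. The periodization of a compactly supported coarse function $w$ on the whole plane lies in $\mu[\mathbb P_{m-1}]$. Minimality therefore gives
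$$\int_{\mathbb R^2}G_\alpha:\nabla^mw\,dy=0. \tag{A.1}$$
The form
$$a_*(v,w)=\sum_{|\alpha|=|\alpha'|=m}\Big(\frac1{|Y|}\int_YG_\alpha:G_{\alpha'}\,dy\Big)(\partial^\alpha v,\partial^{\alpha'}w)$$
has symbol $\sigma_\infty$ and is coercive on $H_0^m(\Omega)$.

Let $T_j$ denote the Taylor polynomial of degree $m-1$ at $Hj$. For $\varphi\in C_c^\infty(\Omega)$ and small $H$, define
$$K_H\varphi=\sum_j\phi_j\Big(T_j\varphi+H^m\sum_{|\alpha|=m}\partial^\alpha\varphi(Hj)\,p_\alpha(x/H-j)\Big)\in V_0.$$
This formula reproduces $\mathbb P_{m-1}$ and maps $x^\alpha/\alpha!$ to $H^m\hat q_\alpha(x/H)$. Hence $K_H\varphi\to\varphi$ in $H^{m-1}(\Omega)$, and
$$\nabla^mK_H\varphi=\sum_{|\alpha|=m}\partial^\alpha\varphi\,G_\alpha(x/H)+O(H). \tag{A.2}$$
It follows that $a(K_H\varphi,K_H\tilde\varphi)\to a_*(\varphi,\tilde\varphi)$ for $\tilde\varphi\in C_c^\infty(\Omega)$.

Any $w\in V_0$ equals $\sum_j\phi_jT_jw$. For $g=\partial^\alpha\varphi$, consider the coarse function $\tilde w=\sum_j\phi_jT_j(g\,T_jw)$. Taylor's theorem and local inverse inequalities give $|gw-\tilde w|_m\le C_\varphi\|w\|_{H^{m-1}}$. The product rule gives the same bound for $\|\nabla^m(gw)-g\nabla^mw\|$. Applying (A.1) to $\tilde w$ and using (A.2), we obtain
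$$|a(K_H\varphi,w)|\le C_\varphi\big(\|w\|_{H^{m-1}}+H|w|_m\big).$$

The sequence $u_H$ is bounded in $H_0^m(\Omega)$. Let $u_*$ be a weak limit of a subsequence; the convergence is strong in $H^{m-1}(\Omega)$. Taking $w=u_H-K_H\tilde\varphi$ and passing to the limit gives
$$|(f,\varphi)-a_*(\varphi,\tilde\varphi)|\le C_\varphi\|u_*-\tilde\varphi\|_{H^{m-1}}.$$
Letting $\tilde\varphi\to u_*$ in $H_0^m(\Omega)$ yields $a_*(u_*,\varphi)=(f,\varphi)$. This problem has a unique solution, so the whole sequence converges. ∎
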